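# A Necessary and Sufficient Spectral Criterion for Posterior Expectation Operators with Applications to Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator form of the conditional mean embedding (CME) of a Bayesian posterior requires a kernel with integrable diagonal whose reproducing kernel Hilbert space (RKHS) contains the posterior expectations. We ask for which priors such a kernel exists. For finite-dimensional data with Gaussian noise, we answer this question for every prior and every measurable forward map. The main result is a two-sided estimate for the singular values of the posterior expectation operator, with constants depending only on the dimension. It characterizes compactness and membership in every Schatten class. Its trace-class case identifies the priors for which the density regularity condition of Hertel, Klebanov, Schaller and Worthmann can be satisfied. We also prove that a single kernel serves all priors with a square-exponential moment of order $\lambda$ if and only if $\lambda\ge3/2$. The known sufficient condition required $\lambda$ to exceed the golden ratio.

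**Mathematics subject classifications.** 47B10, 46E22, 45P05, 62F15.

## 1. Introduction

A Bayesian inverse problem $X=F(Y)+\varepsilon$ with noise $\varepsilon\sim\mathcal N(0,\Gamma)$ is encoded in its *posterior expectation operator*
$$K\colon L^2(P_Y)\to L^2(P_X),\qquad (Kg)(x)=\mathbb E[g(Y)\mid X=x].$$
Kernel methods represent $K$ through covariance operators (Song et al., 2009; Klebanov et al., 2020). This places two competing demands on the kernel $k$ on the data space. Its RKHS $\mathcal H_k$ must be large enough to contain $Kg$, and small enough that $\mathbb E[k(X,X)]<\infty$.

Hertel et al. (2026) derive the first property from the *density regularity condition* $\eta\in L^2(P_Y;\mathcal H_k)$, where $\eta$ is the density of the posterior with respect to the prior. Their Corollary 4.7 meets both demands with a Gaussian-reweighted Sobolev kernel. It assumes a growth condition on the log-partition function, together with
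$$\mathbb E\big[\exp(\lambda\|F(Y)\|_\Gamma^2)\big]<\infty\quad\text{for some }\lambda>\tfrac{1+\sqrt5}{2},\qquad \|z\|_\Gamma^2=z^\top\Gamma^{-1}z .$$
Such a restriction could come from the proof, from the kernel, or from the inverse problem itself. We therefore ask: **for which priors can any kernel meet both demands?** Our contributions are the following.

- **Spectral criterion for arbitrary priors.** We bound the number of singular values of $K$ above any level from both sides (Theorem 3.2). No moments, density or smoothness of the prior are assumed. This gives a necessary and sufficient condition for the existence of a kernel (Corollary 3.3).
- **Explicit criterion for regular priors.** For densities $e^{-U}$ with decaying Hessian, the condition becomes $\int e^{-|\nabla U|^2/8}<\infty$ (Theorem 4.1). In this class the obstruction appears close to exponential tails, far from Gaussian ones.
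- **Sharp replacement for the golden ratio.** One kernel works for all priors with the above moment if and only if $\lambda\ge3/2$. The lower bound applies to arbitrary kernels, and the growth condition is unnecessary (Theorem 4.3).

The full spectrum of $K$ is classical for conjugate priors (Diaconis et al., 2008). For general priors, the closest results concern the Hilbert–Schmidt norm, whose square is one plus the $\chi^2$-mutual information. Goldfeld et al. (2020) studied its finiteness for sub-Gaussian inputs. Block et al. (2022) showed that it is finite when the sub-Gaussian constant is below the noise level, and may be infinite above it. The trace-class property of data augmentation chains $K^*K$, surveyed by Roy et al. (2024), is the same condition. To our knowledge, no criterion valid for all priors was available for compactness or for the trace-class property of $K$ itself.

Theorem 3.2 is modelled on the theorem of Luecking (1987) for Toeplitz operators. Related decompositions for Hankel operators on convex domains appear in Bampouras and Perfekt (2024). The observation that makes this approach possible here is that the squared likelihood divided by the evidence is log-concave in the data, *whatever the prior*.

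**Outline.** Section 2 fixes notation. Section 3 states the spectral criterion, and Section 4 treats concrete classes of priors. Section 5 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries and Notation

For a bounded operator $A$ between Hilbert spaces, let
$$\sigma_n(A)=\inf\{\|A-A'\|:\operatorname{rank}A'<n\},\qquad n_A(t)=\#\{n:\sigma_n(A)>t\}.$$
Then $A$ is compact if and only if $n_A(t)<\infty$ for all $t>0$. For $0<q<\infty$, the Schatten class $S_q$ is defined by finiteness of
$$\|A\|_q^q=\sum_n\sigma_n(A)^q=q\int_0^\infty t^{q-1}n_A(t)\,dt .$$
Positive constants $c,C$ may change from line to line. In Section 3 and Appendix A.1 they depend only on $d$, unless stated otherwise. In Section 4 and Appendix A.2 they may depend on the prior and on the other fixed parameters.

**Assumption 2.1 (Bayesian setting).** The variable $Y$ takes values in a standard Borel space $\mathcal Y$, the map $F\colon\mathcal Y\to\mathbb R^d$ is measurable, and $X=F(Y)+\varepsilon$. The noise $\varepsilon\sim\mathcal N(0,\Gamma)$ is nondegenerate and independent of $Y$.

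This assumption holds throughout. After a linear change of variables, $\Gamma=I$. Let $\nu$ be the law of $Z=F(Y)$, let $\varphi$ be the standard Gaussian density, and let $p=\varphi*\nu$ be the density of $X$. Then
$$p=\varphi\,\Xi,\qquad \Xi(x)=\int e^{x\cdot z-|z|^2/2}\,\nu(dz),\qquad \eta(x,z)=\frac{\varphi(x-z)}{p(x)}=\frac{e^{x\cdot z-|z|^2/2}}{\Xi(x)}.$$
The function $\log\Xi$ is smooth and convex, with Hessian $\operatorname{Cov}(Z\mid X=x)$. If $\nu(|z|\le R)\ge1/2$, then
$$\Xi(x)\ge\tfrac12e^{-R|x|-R^2/2}.\tag{2.1}$$

The operator $K$ factors through the coisometry $g\mapsto\mathbb E[g(Y)\mid Z=\cdot\,]$ from $L^2(P_Y)$ onto $L^2(\nu)$. All properties studied below therefore depend only on $\nu$. We take $Y=Z$ and call $\nu$ the prior.

### 2.1 Admissible Kernels

Following Assumption 2.1 of Hertel et al. (2026), we call a measurable positive definite kernel $k$ on $\mathbb R^d$ *admissible* for $\nu$ if $\mathcal H_k$ is separable, $\mathbb E[k(X,X)]<\infty$, and the embedding $\iota\colon\mathcal H_k\to L^2(P_X)$ is injective. Membership in $\mathcal H_k$ is understood up to null sets. We consider two properties:

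- **(D)** Density regularity: $z\mapsto\eta(\cdot,z)$ belongs to $L^2(\nu;\mathcal H_k)$.
- **(R)** Representability: $Kg\in\mathcal H_k$ for every $g\in L^2(\nu)$.

By their Theorem 3.3, (D) makes $K\colon L^2(\nu)\to\mathcal H_k$ Hilbert–Schmidt, so (D) implies (R).

Property (R) is equivalent to the CME assumption $K\mathcal H_{k_{\mathcal Y}}\subseteq\mathcal H_k$ for *every* admissible output kernel $k_{\mathcal Y}$, as obtained in their Corollary 4.7. To see this, take $k_{\mathcal Y}(y,y')=g(y)g(y')$. Our negative results concern (D) and (R). They do not exclude a CME representation for one particular output kernel.

### 2.2 Log-Concave Densities

We use two known facts about a log-concave density $\rho$ on $\mathbb R^d$ with mean $b$ and covariance $\Sigma$. First,
$$\rho(x)\le C(\det\Sigma)^{-1/2}\exp\big(-c\,|\Sigma^{-1/2}(x-b)|\big),\tag{2.2}$$
with constants depending only on $d$ (see Kim and Samworth, 2016). Second, if $-\nabla^2\log\rho\succeq I$, then $\Sigma\preceq I$ (Brascamp and Lieb, 1976).

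## 3. Spectral Criterion for the Existence of a Kernel

### 3.1 Reduction to Schatten Classes

We begin with a standard factorization argument. The kernels it uses are powers of kernels in the sense of Steinwart and Scovel (2012).

**Proposition 3.1 (Kernels and Schatten classes).** *An admissible kernel with* (D) *exists if and only if $K\in S_1$. An admissible kernel with* (R) *exists if and only if $K\in S_2$.*

**Proof.** For admissible $k$ we have $\|\iota\|_2^2=\mathbb E[k(X,X)]<\infty$. Under (R), the operator $T=\iota^{-1}K$ is bounded by the closed graph theorem, so $K=\iota T\in S_2$. Under (D), $T$ is Hilbert–Schmidt, so $K\in S_1$.

Conversely, let $K\in S_q$ with $q\in\{1,2\}$, and let $Kg=\sum_n\sigma_n\langle g,u_n\rangle v_n$ be its singular value expansion, with $\sigma_n>0$. Choose Borel versions of the $v_n$ and set them to zero on the null set where $\sum_n\sigma_n^qv_n^2$ diverges. Put
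$$k(x,x')=\sum_n\sigma_n^q\,v_n(x)v_n(x').$$
Since the $v_n$ are orthonormal in $L^2(P_X)$, the functions $\sigma_n^{q/2}v_n$ form an orthonormal basis of $\mathcal H_k$, and $k$ is admissible.

For $q=2$ we get $\|Kg\|_{\mathcal H_k}\le\|g\|$. For $q=1$, the function $\eta(\cdot,z)=\sum_n\sigma_nu_n(z)v_n$ has squared norm $\sum_n\sigma_nu_n(z)^2$, whose $\nu$-integral is $\|K\|_1$. ∎

### 3.2 Singular Values for Arbitrary Priors

For $z\in\mathbb R^d$, define
$$w(z)=\int\frac{\varphi(x-z)^2}{p(x)}\,dx,\qquad \rho_z(x)=\frac{\varphi(x-z)^2}{w(z)\,p(x)},\qquad \mu(dz)=w(z)\,\nu(dz).$$
By (2.1), $w$ is finite and continuous. It equals $1+\chi^2(\mathcal N(z,I)\,\|\,P_X)$, so it measures how atypical the data generated by $z$ are. The probability densities $\rho_z$ satisfy
$$\rho_z(x)\propto e^{2(x\cdot z-W(x))},\qquad 2W=\log\Xi-\log\varphi .\tag{3.1}$$
They are therefore log-concave, and their covariance matrices $\Sigma(z)$ satisfy $\Sigma(z)\preceq I$. These matrices define local norms, ellipsoids and a volume density:
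$$|h|_z=|\Sigma(z)^{1/2}h|,\qquad E(z,t)=\{z':|z'-z|_z<t\},\qquad J(z)=\sqrt{\det\Sigma(z)} .$$

**Theorem 3.2 (Spectral criterion).** *There are $r,c,C>0$, depending only on $d$, with the following property. For an arbitrary prior $\nu$, put*
$$M(z)=\mu(E(z,r)),\qquad N(t)=\int_{\{M>t^2\}}J(z)\,dz .$$
*Then $M\le C$, and for all $t>0$,*
$$c\,N(Ct)\;\le\;n_K(t)\;\le\;C\sum_{l\ge0}(l+1)^{d-1}N(c\,2^lt).\tag{3.2}$$
*In particular:*

*(a) $K$ is compact if and only if $M(z)\to0$ as $|z|\to\infty$.*

*(b) For every $0<q<\infty$, with constants depending only on $d$ and $q$,*
$$\sum_n\sigma_n(K)^q\;\asymp\;\int_{\mathbb R^d}M(z)^{q/2}J(z)\,dz .$$

**Proof.** See Appendix A.1. ∎

For $q=2$ there is also the elementary identity $\|K\|_2^2=\mu(\mathbb R^d)$. Together with Proposition 3.1, we obtain the answer to our question.

**Corollary 3.3 (Priors that admit a kernel).** *An admissible kernel with* (D) *exists if and only if*
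$$\int_{\mathbb R^d}\sqrt{\mu(E(z,r))\,\det\Sigma(z)}\;dz<\infty .$$
*An admissible kernel with* (R) *exists if and only if $\mu(\mathbb R^d)<\infty$.*

The ellipsoids can often be replaced by the unit lattice cubes $Q$.

**Corollary 3.4 (Unit cubes).** *For $0<q\le2$ and every prior, $\|K\|_q^q\le C_{d,q}\sum_Q\mu(Q)^{q/2}$. If $\operatorname{Cov}(Z\mid X=x)\preceq LI$ for all $x$, then*
$$\|K\|_q^q\asymp\sum_Q\mu(Q)^{q/2}\qquad\text{for all }0<q<\infty,$$
*with constants depending only on $d,q,L$. This applies with $L=1$ to every log-concave prior.*

**Proof.** See Appendix A.1. ∎

**Remark 3.5 (Regression and Koopman operators).** The adjoint $(K^*f)(z)=\mathbb E[f(z+\varepsilon)]$ has the same singular values as $K$. Theorem 3.2 thus also covers regression with Gaussian noise, and Koopman operators of nondegenerate Ornstein–Uhlenbeck processes with arbitrary initial law. In both cases the operator acts between the $L^2$ spaces of the marginals.

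## 4. Verification for Classes of Priors

### 4.1 Regular Priors

**Theorem 4.1 (Explicit criterion).** *Let $\nu(dz)=e^{-U(z)}dz$, where $U\in C^2(\mathbb R^d)$ and $\|\nabla^2U(z)\|\le C(1+|z|)^{-2/3}$. Then $J\asymp1$ and $M\asymp e^{-|\nabla U|^2/4}$. Hence $K$ is compact if and only if $|\nabla U(z)|\to\infty$ as $|z|\to\infty$, and*
$$K\in S_q\iff\int_{\mathbb R^d} e^{-q|\nabla U(z)|^2/8}\,dz<\infty .$$

**Proof.** See Appendix A.2. ∎

**Example 4.2 (Nearly exponential tails).** For Student priors, and for $U(z)=\sqrt{1+|z|^2}+\text{const}$, the gradient of $U$ is bounded. Thus $K$ is not compact, and no admissible kernel has (R).

Now let $\gamma>0$, and let $U$ be smooth with $U(z)=\gamma|z|\sqrt{\log|z|}+\text{const}$ for large $|z|$. Then $|\nabla U|^2=\gamma^2\log|z|+O(1)$ at infinity, so $N(t)\asymp t^{-8d/\gamma^2}$ as $t\to0$. By (3.2),
$$\sigma_n(K)\asymp n^{-\gamma^2/(8d)} .$$
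An admissible kernel with (R) exists exactly when $\gamma^2>4d$, and one with (D) exactly when $\gamma^2>8d$. Density regularity is therefore strictly stronger than representability, even if the kernel may be chosen freely.

### 4.2 Priors with Square-Exponential Moments

For $\lambda>0$, let $\mathcal P_\lambda$ be the set of priors with $\int e^{\lambda|z|^2}\nu(dz)<\infty$, and put
$$\tau_-=\frac{4\lambda}{(1+2\lambda)^2},\qquad \tau_+=\frac{\lambda}{1+2\lambda}.$$
Note that $\tau_-\le\tau_+$ if and only if $\lambda\ge3/2$.

Fix a continuous translation-invariant kernel $k_0$ whose RKHS is $H^\ell(\mathbb R^d)$ with an equivalent norm, where $\ell>d/2$ is an integer. For a smooth weight $m>0$, the kernel
$$k^m(x,x')=\frac{k_0(x,x')}{m(x)m(x')}$$
has RKHS norm $\|mf\|_{\mathcal H_{k_0}}$. The weight $m=e^{-\tau|x|^2/2}$ gives the kernel $k_\tau$ of Hertel et al. (2026), who work in the range $1/(1+\lambda)<\tau<\tau_+$.

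**Theorem 4.3 (Prior-independent kernels).** *The following are equivalent:*

*(i) Some kernel is admissible and has* (D) *for every $\nu\in\mathcal P_\lambda$.*

*(ii) Some kernel is admissible and has* (R) *for every $\nu\in\mathcal P_\lambda$.*

*(iii) $\lambda\ge3/2$.*

*Moreover, $k_\tau$ has the property in (i), or that in (ii), if and only if $\tau_-\le\tau\le\tau_+$. In particular, $k_{3/8}$ serves all of $\mathcal P_{3/2}$, and no other $k_\tau$ does.*

If the kernel may depend on the prior, the threshold is lower.

**Proposition 4.4 (Prior-dependent kernels).** *Let $\lambda>1/2$ and $\nu\in\mathcal P_\lambda$. Then $k^m$ with $m=p^{1/2}(1+|x|^2)^{d/2}$ is admissible and has* (D)*, and*
$$\sigma_n(K)\le C\exp(-c\,n^{1/d}).$$
*For $\lambda<1/2$, some prior in $\mathcal P_\lambda$ has no admissible kernel with* (R).

Both results are proved in Appendix A.2. The threshold $1/2$ for the Hilbert–Schmidt property is due to Block et al. (2022). Proposition 4.4 shows that above it, $K$ lies in every Schatten class.

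## 5. Conclusions

Whether the density regularity condition can be met by an admissible kernel is a property of the prior, and Corollary 3.3 decides it in all cases. For classes defined by a square-exponential moment, a kernel adapted to the prior always exists when $\lambda>1/2$. A common kernel exists exactly when $\lambda\ge3/2$. Gaussian reweighting attains the latter threshold, so no other construction of kernels can improve on it.

## Appendix A. Proofs and Auxiliary Results

### A.1 Proofs of Section 3

Proofs of Luecking-type theorems usually rely on off-diagonal decay of a reproducing kernel. The following inequality replaces such estimates. Its proof uses the analytic-family method of Stein (1956).

**Lemma A.1 (Weighted Laplace transform).** *Let $V_1,V_2\colon\mathbb R^d\to\mathbb R$ be measurable, and suppose that $G(x,z)=V_1(x)+V_2(z)-x\cdot z\ge0$. Then the integral operator with kernel $e^{-G}$ has norm at most $(2\pi)^{d/2}$ on $L^2(\mathbb R^d)$.*

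**Proof.** For bounded, compactly supported $f,g$, put
$$\Phi(\zeta)=\zeta^{d/2}\iint f(x)g(z)e^{-\zeta G(x,z)}\,dx\,dz .$$
This function is holomorphic for $\operatorname{Re}\zeta>0$, continuous up to the boundary, and bounded in modulus by $|\zeta|^{d/2}\|f\|_{L^1}\|g\|_{L^1}$.

For $\zeta=it$, the kernel equals $e^{itx\cdot z}$ times unimodular functions of $x$ and of $z$. Plancherel's theorem gives $|\Phi(it)|\le(2\pi)^{d/2}\|f\|_{L^2}\|g\|_{L^2}$. By the Phragmén–Lindelöf principle, the same bound holds at $\zeta=1$. ∎

**Proof of Theorem 3.2.** Put $\kappa_z=\sqrt{\rho_z}$, a unit vector in $L^2(\mathbb R^d)$. Under the unitary maps $g\mapsto g/\sqrt w$ and $f\mapsto f\sqrt p$, the operator $K$ becomes
$$\widetilde K\colon L^2(\mu)\to L^2(\mathbb R^d),\qquad \widetilde Kf=\int f(z)\,\kappa_z\,\mu(dz).$$

**Step 1: Local stability.** This step is the familiar stability of log-concave measures under small tilts (Klartag and Milman, 2012; Bubeck and Eldan, 2015). Let $b(z)$ be the mean of $\rho_z$, and let $\xi_z(x)=\Sigma(z)^{-1/2}(x-b(z))$. For $\theta=\Sigma(z)^{1/2}(z'-z)$, formula (3.1) gives
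$$\kappa_{z'}=a(z,z')\,e^{\theta\cdot\xi_z}\kappa_z,\qquad a(z,z')=\Big(\int e^{2\theta\cdot\xi_z}\rho_z\Big)^{-1/2}.\tag{A.1}$$
By (2.2), $\int(1+|\xi_z|^2)\,|e^{2\theta\cdot\xi_z}-1|\,\rho_z\to0$ as $\theta\to0$, uniformly in $z$ and $\nu$. Hence there is $r_0=r_0(d)>0$ such that, for $z'\in E(z,r_0)$,
$$\tfrac12|\cdot|_z\le|\cdot|_{z'}\le2|\cdot|_z,\qquad \tfrac12\le a(z,z')\le1,\qquad \langle\kappa_{z'},\kappa_z\rangle\ge\tfrac12 .\tag{A.2}$$
Here $a\le1$ and $\langle\kappa_{z'},\kappa_z\rangle\ge a$ follow from Jensen's inequality. In particular, $J(z')\asymp J(z)$. We fix
$$s=\frac{r_0}{2\sqrt d},\qquad \delta=\frac{r_0}{25\sqrt d},\qquad r=4\delta .$$

**Step 2: Decomposition into cells.** Choose a maximal family of pairwise disjoint ellipsoids $E(z_j,\delta/5)$. It is countable.

For any $z$, the ellipsoid $E(z,\delta/5)$ meets some $E(z_j,\delta/5)$. Applying (A.2) twice, through a common point, gives $|z-z_j|_{z_j}<4\delta/5+\delta/5$. There is therefore a Borel partition $(B_j)$ of $\mathbb R^d$ with
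$$E(z_j,\delta/5)\subseteq B_j\subseteq E(z_j,\delta),\qquad \int_{B_j}J\asymp1 .$$

The larger ellipsoids $E(z_j,r_0)$ overlap at most $C$ times. Indeed, if $u\in E(z_j,r_0)$, then $E(z_j,\delta/5)$ has volume at least $c/J(u)$. It also lies in $E(u,3r_0)$, which has volume $C/J(u)$.

Write $i\sim j$ if $z_i\in E(z_j,r_0)$ and $z_j\in E(z_i,r_0)$. By bounded overlap, each index has at most $C$ neighbours.

Let $z\in B_j$. Then $B_j\subseteq E(z,r)$ by (A.2). Suppose that $E(z,r)$ meets $B_i$ at a point $u$. Applying (A.2) along the chain $z_i,u,z,z_j$ yields
$$|z_i-z_j|_{z_i}<\delta+16\delta+8\delta\le r_0,\qquad |z_i-z_j|_{z_j}<8\delta+8\delta+\delta\le r_0,$$
so $i\sim j$. With $\mu_j=\mu(B_j)<\infty$, we conclude that
$$\mu_j\le M(z)\le C\max_{i\sim j}\mu_i\qquad(z\in B_j).\tag{A.3}$$
Hence $n_\mu(t)=\#\{j:\mu_j>t^2\}$ satisfies
$$c\,n_\mu(t)\le N(t)\le C\,n_\mu(ct).\tag{A.4}$$

**Step 3: Almost orthogonality.** Write $\xi_j=\xi_{z_j}$ and $\kappa_j=\kappa_{z_j}$. Define the envelopes $\psi_j=e^{s|\xi_j|_1}\kappa_j$, where $|\cdot|_1$ is the $\ell^1$ norm. We claim that
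$$\Big\|\sum_j|c_j|\psi_j\Big\|_{L^2}^2\le C\sum_jc_j^2 .\tag{A.5}$$

Let $W^*(z)=\sup_x(x\cdot z-W(x))$ and $G(x,z)=W(x)+W^*(z)-x\cdot z\ge0$. By (3.1) and (2.2),
$$\kappa_z(x)=\|\rho_z\|_\infty^{1/2}e^{-G(x,z)}\le C\,J(z)^{-1/2}e^{-G(x,z)}.$$
On the other hand, (A.1), (A.2) and a change of variables give
$$\int_{E(z_j,r_0)}\kappa_z\,J(z)\,dz\;\ge\;c\,\kappa_j\int_{|\theta|<r_0}e^{\theta\cdot\xi_j}\,d\theta\;\ge\;c\,\kappa_je^{r_0|\xi_j|/2}\;\ge\;c\,\psi_j .$$
Therefore
$$\sum_j|c_j|\psi_j(x)\le C\int e^{-G(x,z)}f(z)\,dz,\qquad f=J^{1/2}\sum_j|c_j|\mathbf 1_{E(z_j,r_0)} .$$
Bounded overlap gives $\|f\|_{L^2}^2\le C\sum_jc_j^2$. Lemma A.1 now proves (A.5).

**Step 4: Lower bound.** Take any finite number $L$ of cells with $\mu_j>t^2$, and put $v_j=\widetilde K(\mathbf 1_{B_j}/\mu_j)$. Each $v_j$ is an average of the $\kappa_z$ over $z\in B_j$. By (A.1) and (A.2),
$$0\le v_j\le\psi_j,\qquad \|v_j\|\ge\langle v_j,\kappa_j\rangle\ge\tfrac12 .$$
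Let $V\colon\mathbb R^L\to L^2(\mathbb R^d)$ have the columns $v_j$. Then $\|V\|\le C$ by (A.5), and so
$$L/4\le\|V\|_2^2\le C^2n_V(1/3)+L/9 .$$
Thus $n_V(1/3)\ge cL$.

The functions $\mathbf 1_{B_j}/\mu_j$ are orthogonal in $L^2(\mu)$ and have norms below $1/t$. Hence $V=\widetilde KS$ with $\|S\|\le1/t$, and $\sigma_n(K)\ge t\,\sigma_n(V)$. It follows that
$$n_K(t/3)\ge c\,n_\mu(t).\tag{A.6}$$
Since $K$ is a contraction, $n_K(1)=0$. Thus $\mu_j\le9$ for all $j$, and $M\le C$ by (A.3).

**Step 5: Upper bound.** For $z\in B_j$, the vector $\theta_j(z)=\Sigma(z_j)^{1/2}(z-z_j)$ satisfies $|\theta_j(z)|\le s/4$. For $\alpha\in\mathbb N_0^d$, define $T_\alpha\colon L^2(\mu)\to\ell^2$ and $V_\alpha\colon\ell^2\to L^2(\mathbb R^d)$ by
$$(T_\alpha f)_j=\int_{B_j}f(z)\,a(z_j,z)\Big(\frac{\theta_j(z)}s\Big)^{\alpha}\mu(dz),\qquad V_\alpha c=\sum_jc_j\frac{(s\xi_j)^\alpha}{\alpha!}\kappa_j .$$
Since $|(s\xi_j)^\alpha|/\alpha!\le e^{s|\xi_j|_1}$, estimate (A.5) gives $\|V_\alpha\|\le C$. By the Cauchy–Schwarz inequality,
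$$|(T_\alpha f)_j|\le4^{-|\alpha|}\sqrt{\mu_j}\,\|f\mathbf 1_{B_j}\|_{L^2(\mu)} .$$
As $\mu_j\le9$, the series $\sum_\alpha V_\alpha T_\alpha$ converges in operator norm. Expanding the exponential in (A.1) shows that it equals $\widetilde K$ on functions supported in finitely many cells, and hence everywhere.

In each $T_\alpha$, delete the coordinates $j$ with $\sqrt{\mu_j}\le2^{|\alpha|}t$. This changes the sum by at most $C\sum_\alpha2^{-|\alpha|}t\le Ct$ in norm. Counting the remaining coordinates bounds the rank, so
$$n_K(Ct)\le\sum_\alpha n_\mu(2^{|\alpha|}t)\le\sum_{l\ge0}(l+1)^{d-1}n_\mu(2^lt).\tag{A.7}$$

**Step 6: Conclusion.** Estimates (A.4), (A.6) and (A.7) give (3.2). Integrating (3.2) against $qt^{q-1}dt$ gives (b), because $\sum_l(l+1)^{d-1}2^{-lq}<\infty$.

If $K$ is compact, then (A.6) and (A.3) show that each set $\{M>t^2\}$ lies in finitely many cells, so it is bounded. Conversely, if these sets are bounded, then $N(t)<\infty$ for all $t>0$, because $J\le1$. Since $M\le C$, the sum in (3.2) has finitely many nonzero terms. Hence $K$ is compact, proving (a). ∎

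**Proof of Corollary 3.4.** By (A.6) and (A.7), $\|K\|_q^q\asymp\sum_j\mu_j^{q/2}$. Since $\Sigma\preceq I$, the Euclidean ball of radius $r$ about $z$ lies in $E(z,r)$. By Step 2, each unit cube therefore meets at most $C$ cells. Subadditivity of $t\mapsto t^{q/2}$ proves the first claim.

Under the covariance bound, $-\nabla^2\log\rho_z\preceq(1+L)I$. The Cramér–Rao inequality gives $\Sigma(z)\succeq(1+L)^{-1}I$. Each cell then also meets boundedly many cubes, so the two sums are comparable for every $q$. For log-concave priors, the Brascamp–Lieb inequality applied to the posterior gives $L=1$. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** Let $|z|$ be large and put $g=\nabla U(z)$, so that $|g|\le C|z|^{1/3}$. With $\epsilon=C|z|^{-2/3}$, Taylor's formula gives
$$|U(z+h)-U(z)-g\cdot h|\le|h|^2\int_0^1\|\nabla^2U(z+th)\|\,dt\le\epsilon|h|^2\qquad\text{for all }h\in\mathbb R^d.$$
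The last inequality is immediate for $|h|\le|z|/2$. For larger $h$, use $|z+th|\ge|t-t_0||h|$ for a suitable $t_0\in\mathbb R$, together with $\int_0^1|t-t_0|^{-2/3}dt\le6$.

By Gaussian integration, $e^{U(z)}p(z+u)$ lies between the two quantities
$$(1\pm2\epsilon)^{-d/2}\exp\Big(-\frac{|u|^2}2+\frac{|u-g|^2}{2(1\pm2\epsilon)}\Big).$$
Since $\epsilon|g|^2\le C$, it follows that, uniformly in $u$,
$$e^{-U(z)}\frac{\varphi(u)^2}{p(z+u)}=\exp\Big(-\frac{|g|^2}4-\big|u-\tfrac g2\big|^2+O\big(1+\epsilon|u-\tfrac g2|^2\big)\Big).$$
Integrating in $u$ gives $w(z)e^{-U(z)}\asymp e^{-|g|^2/4}$, and then $\|\rho_z\|_\infty\le C$. By continuity, both estimates extend to all $z$.

By Chebyshev's inequality, an ellipsoid of volume $CJ(z)$ carries half the mass of $\rho_z$, so $J\ge c$. Together with $\Sigma\preceq I$, this gives $cI\preceq\Sigma\preceq I$. Finally, $|\nabla U|^2$ is Lipschitz, so $M\asymp e^{-|\nabla U|^2/4}$. Theorem 3.2 gives the remaining claims. ∎

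We now put $\chi(x)=\int\eta(x,z)^2\nu(dz)\ge1$. Part (a) of the next lemma shows that the growth condition in Theorem 4.5 of Hertel et al. (2026) always holds. For its first-order case, compare Proposition 2 of Polyanskiy and Wu (2016).

**Lemma A.2 (Pointwise bounds).**

*(a) For every prior and every multi-index $\alpha\neq0$,*
$$|\partial^\alpha\log\Xi(x)|\le C(1+|x|)^{|\alpha|},\qquad \int|\partial_x^\alpha\eta(x,z)|^2\nu(dz)\le C(1+|x|)^{2|\alpha|}\chi(x).$$

*(b) If $\lambda\ge1/2$ and $\nu\in\mathcal P_\lambda$, then*
$$\chi(x)\le e^{\tau_-|x|^2}\Big(\frac1{\Xi(x)}+\frac C{\Xi(x)^2}\Big)\tag{A.8}$$
*and*
$$\chi(x)\le Ce^{\tau_-|x|^2-|x|}.\tag{A.9}$$

**Proof.** (a) By (2.1), $\eta(x,z)\le Ce^{-|z|^2/4}$ whenever $|z|\ge4(1+R)(1+|x|)$. Splitting the integrals at this radius gives, for each $l\ge0$,
$$\int|z|^l\eta\,d\nu\le C(1+|x|)^l,\qquad \int|z|^l\eta^2\,d\nu\le C(1+|x|)^l\chi(x).$$
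The derivative $\partial^\alpha\log\Xi$ is a linear combination of products of posterior moments of total order $|\alpha|$. This proves the first bound. The chain rule then gives $|\partial_x^\alpha\eta|\le C(1+|x|+|z|)^{|\alpha|}\eta$, which proves the second.

(b) Put $L_x(z)=e^{x\cdot z-|z|^2/2}$ and $\varrho=|x|/(\lambda+\frac12)$. Then $|x|/(1+\lambda)\le\varrho\le|x|$ and $\lambda\varrho^2=\tau_-|x|^2$. Consequently,
$$L_x(z)\le e^{|x|\varrho-\varrho^2/2}=e^{\lambda\varrho^2}\qquad(|z|\le\varrho),$$
$$L_x(z)^2e^{-\lambda|z|^2}\le e^{2|x|\varrho-(1+\lambda)\varrho^2}=e^{\lambda\varrho^2}\qquad(|z|>\varrho).$$
Thus $\int L_x^2\,d\nu\le e^{\tau_-|x|^2}(\Xi(x)+C)$, which is (A.8).

Suppose that (A.9) fails, so that $\chi(x_n)e^{-\tau_-|x_n|^2+|x_n|}\to\infty$ along some sequence. By (A.8) and (2.1), $|x_n|\to\infty$. We may assume that $x_n/|x_n|\to\theta$. There are two cases.

- Suppose $\nu(z\cdot\theta>2)>0$, and choose a bounded subset of this half-space with positive measure. On this subset, $x_n\cdot z\ge|x_n|$ for large $n$. Hence $\Xi(x_n)\ge ce^{|x_n|}$, and (A.8) gives a contradiction.
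- Otherwise, $x_n\cdot z\le2|x_n|+\epsilon_n|x_n||z|$ for $\nu$-almost all $z$, where $\epsilon_n\to0$. Then $L_{x_n}\le\exp(2|x_n|+\epsilon_n^2|x_n|^2/2)$. By (2.1), $\chi(x_n)\le\|L_{x_n}\|_{L^\infty(\nu)}/\Xi(x_n)\le e^{o(|x_n|^2)}$, again a contradiction. ∎

The lower bounds use lacunary priors, a device taken from Goldfeld et al. (2020) and Block et al. (2022).

**Lemma A.3 (Lacunary priors).** *Let $\beta_n>\lambda+\frac12$ for $n\ge1$. There is $\nu\in\mathcal P_\lambda$ with distinct atoms $z_n$ of mass $\omega_n=2^{-n}e^{-\lambda|z_n|^2}$, where $|z_n|\ge n$, such that*
$$\omega_n\,\eta(x,z_n)\ge\tfrac12\qquad\text{on }\mathcal D_n=\{x:|x-\beta_nz_n|\le1\}.$$

**Proof.** Take $z_n=t_ne_1$ with $0=t_0<t_1<\cdots$, and put the remaining mass at the origin. Require $t_n\ge n$ and $t_{n+1}\ge2(\beta_nt_n+1)$ for $n\ge1$. For $x\in\mathcal D_n$, the atom $z_n$ contributes at least
$$2^{-n}\exp\big((\beta_n-\lambda-\tfrac12)t_n^2-t_n\big)$$
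to $\Xi(x)$. Every later atom satisfies $L_x\le1$. All atoms other than $z_n$ together therefore contribute at most $\exp(t_{n-1}(\beta_nt_n+1))$. Choose $t_n$ inductively so large that the first quantity exceeds the second. ∎

**Proof of Theorem 4.3.**

**Step 1: Sufficiency.** Let $m>0$ be smooth, with $|\partial^\alpha m|\le C(1+|x|)^{|\alpha|}m$ for $|\alpha|\le\ell$. Since $k^m$ is continuous and $p>0$, the kernel $k^m$ is admissible if and only if $\int p\,m^{-2}<\infty$. By the Leibniz rule and Lemma A.2(a),
$$\|\eta\|_{L^2(\nu;\mathcal H_{k^m})}^2\le C\int(1+|x|)^{2\ell}m(x)^2\chi(x)\,dx .\tag{A.10}$$

Now let $\tau_-\le\tau\le\tau_+$, so that $\lambda\ge3/2$, and take $m=e^{-\tau|x|^2/2}$. The integral in (A.10) is finite by (A.9), so (D) holds. Moreover, $\tau<1/2$ and $\tau/(1-2\tau)\le\lambda$, which gives
$$\mathbb E\,e^{\tau|X|^2}=(1-2\tau)^{-d/2}\,\mathbb E\exp\Big(\frac{\tau|Z|^2}{1-2\tau}\Big)<\infty .$$
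Hence $k_\tau$ is admissible. This proves (iii) ⇒ (i), and (i) ⇒ (ii) is immediate.

**Step 2: One prior forces the diagonal to grow.** Let $k$ be as in (ii). Take the prior of Lemma A.3 with $\beta_n=\lambda+\frac12+\frac1n$, and put $x_n=\beta_nz_n$.

By the closed graph theorem, $K\colon L^2(\nu)\to\mathcal H_k$ is bounded. Thus $|Kg(x)|^2\le C\|g\|^2k(x,x)$ for almost every $x$, simultaneously for all $g$ in a countable dense set. It follows that $\chi(x)\le Ck(x,x)$ almost everywhere.

On $\mathcal D_n$ we have $\chi\ge\omega_n\eta(\cdot,z_n)^2\ge1/(4\omega_n)$. Since $\lambda/\beta_n^2\to\tau_-$,
$$k(x,x)\ge\exp\big((\tau_--o(1))|x_n|^2\big)\qquad\text{for almost every }x\in\mathcal D_n .\tag{A.11}$$

**Step 3: A second prior limits this growth.** Let $\nu'\in\mathcal P_\lambda$ put mass $2^{-n}e^{-\lambda|y_n|^2}$ at $y_n=x_n/(1+2\lambda)$, and the remaining mass at the origin. Its data distribution satisfies
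$$P_X'(\mathcal D_n)\ge c\,2^{-n}\exp\Big(-\lambda|y_n|^2-\tfrac12(|x_n-y_n|+1)^2\Big)=\exp\big(-(\tau_++o(1))|x_n|^2\big).\tag{A.12}$$
Admissibility for $\nu'$ requires $\int k(x,x)\,P_X'(dx)<\infty$. By (A.11) and (A.12), this forces $\tau_-\le\tau_+$, that is, $\lambda\ge3/2$.

For $k=k_\tau$ we have $k(x,x)=k_0(0,0)e^{\tau|x|^2}$. Then (A.11) forces $\tau\ge\tau_-$, and (A.12) forces $\tau\le\tau_+$. ∎

**Proof of Proposition 4.4.** For $\lambda>1/2$ we have $\tau_-<1/2$. By (A.8) and (2.1),
$$p(x)\chi(x)\le\varphi(x)e^{\tau_-|x|^2}\big(1+C/\Xi(x)\big)\le Ce^{-c|x|^2}.$$
By Lemma A.2(a), the weight $m=p^{1/2}(1+|x|^2)^{d/2}$ satisfies the derivative bounds required for (A.10). Hence (D) holds. Also $\int p\,m^{-2}=\int(1+|x|^2)^{-d}dx<\infty$, so $k^m$ is admissible.

To bound the singular values, view $K$ as the operator $L^2(\nu)\to L^2(\mathbb R^d)$ with kernel $e^{x\cdot z-|z|^2/2}(\varphi(x)/\Xi(x))^{1/2}$. The part with $|x|>T$ has squared Hilbert–Schmidt norm $\int_{|x|>T}p\chi\le Ce^{-cT^2}$.

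For $|x|\le T$, replace $e^{x\cdot z}$ by its Taylor polynomial of degree $l-1$. The resulting operator has rank at most $l^d$. For $u=x\cdot z$, the remainder is at most
$$\frac{|u|^le^{|u|}}{l!}\le e^{-l+4|u|}\le e^{-l+8T^2+|z|^2/2}.$$
Since $\int\varphi/\Xi<\infty$, the Hilbert–Schmidt error of this replacement is at most $Ce^{-l+8T^2}$. Choosing $T^2=l/16$ gives $\sigma_{l^d+1}(K)\le Ce^{-cl}$, as claimed.

Finally, for $\lambda<1/2$, take the prior of Lemma A.3 with $\beta_n=1$. Then
$$\|K\|_2^2\ge\sum_n\int_{\mathcal D_n}\omega_n\eta(x,z_n)\,\varphi(x-z_n)\,dx\ge\sum_n\tfrac12\,\mathbb P(|\varepsilon|\le1)=\infty .$$
By Proposition 3.1, no admissible kernel has (R). ∎
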